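\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Label Switching in Rotational Variational Inference:\\ Logarithmic Depth Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
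The posterior of a Bayesian mixture with $K$ components has $K!$ modes, one for each labeling, and mean-field variational inference keeps only one. Rotational variational inference (RoVI) was proposed as a remedy, and it recovers both modes in experiments with $K=2$. We determine how many rotations are needed for general $K$, in the large-sample limit and with a fixed number of parameters per component. For generic parameters, one rotation keeps at most $2^{\lfloor K/2\rfloor}$ modes, however flexible the marginals are, and this bound is attained. In contrast, $O(\log K)$ rotations, separated by coordinatewise increasing maps with three linear pieces, keep all $K!$ modes with the correct weights and bring the Kullback--Leibler divergence below any prescribed constant. No smaller order of depth suffices when the number of pieces is bounded. The construction runs a sorting network inside an invertible map, without auxiliary dimensions. With polynomial depth, it extends to every symmetry group that permutes the coordinates.
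\end{abstract}

\section{Introduction}

Let $\pi$ be a probability density on $\R^d$ that is known up to a constant. Variational inference replaces $\pi$ by a minimizer of $\kl{q}{\pi}$ over a tractable family \cite{Blei}. Mean-field variational inference (MFVI) uses the product measures. Sheng, Wu and Gonz\'alez-Sanz \cite{SWG} proved that its optimizers concentrate on one component of a sufficiently separated mixture. To prevent this \emph{mode collapse}, they introduced rotational variational inference,
\begin{equation}\tag{RoVI}
\inf\{\kl{O_\#\mu}{\pi}:\ O\text{ orthogonal},\ \mu\text{ a product measure}\}.
\end{equation}
They bounded its error for two Gaussian components with a common covariance. They left open both a general approximation theory and a remedy for more than two components.

The standard source of multimodality in Bayesian statistics is label switching \cite{Stephens}. Relabeling the components of a mixture model does not change the posterior, so $K$ components produce $K!$ modes. The posterior experiments of \cite{SWG} have $K=2$, where one axis can pass through both modes. For larger $K$ it is natural to compose several rotations with coordinatewise maps, as Chen and Liu do \cite{ChenLiu}. The question is whether the size of such a composition must grow like the number of modes.

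Existing approximation results do not answer this. Compositions of rotations and coordinatewise maps are universal in the weak topology \cite{ChenGopinath,Meng}, and related flows are universal in total variation \cite{ACZL}. These results give no polynomial size bound for $K!$ modes. The depth bounds of \cite{Draxler} concern Gaussian targets. For unstructured mixtures, Koehler, Mehta and Risteski \cite{KMR} show that a Lipschitz flow can need about as many parameters as there are modes. A known symmetry can also be handled outside the flow, by averaging over the group \cite{Gelberg}, by working on a fundamental domain \cite{Boyda,Hu}, or by adding non-invertible folding or sorting layers \cite{RAD,SurVAE}. Those methods change the variational family, and so do not tell us what rotations can achieve.

In this work, we show that one rotation keeps a vanishing fraction of the modes, and that order $\log K$ rotations keep all of them. For large samples, generic component parameters and fixed component dimension, the results are as follows.
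\begin{center}
\begin{tabular}{lcc}
\hline
Family & Modes retained & KL divergence\\
\hline
RoVI, arbitrary marginals & $\le 2^{\lfloor K/2\rfloor}$ & $\ge K\log K-O(K)$\\
$L$ layers, boundedly many pieces & $\le e^{O(KL)}$ & $\ge K\log K-O(KL)$\\
$O(\eps^{-2}\log K)$ layers, three pieces & $K!$ & $\le\eps$\\
\hline
\end{tabular}
\end{center}
The last row is the main result, Theorem~\ref{thm:main}. The approximation is the image of a log-concave product measure under an explicit homeomorphism of $\R^d$. Its size is polynomial in $K$, and it reproduces the correlations inside each mode.

The proof draws on several known ideas. Sorting, transforming and unsorting is the canonicalization scheme of \cite{Boyda}, and folding is how deep networks create many linear regions \cite{Montufar}. Recording comparisons in order to undo them is Bennett's method for reversible computation \cite{Bennett}. Borrowing occupied memory is the idea behind catalytic computation \cite{Catalytic}, and \cite{KMR} store several quantities in one coordinate at different scales. We also use the sorting network of Ajtai, Koml\'os and Szemer\'edi \cite{AKS} and R\'enyi's representation of exponential order statistics \cite{Renyi}. The new step is to carry out the whole scheme with increasing scalar maps and rotations, in the original dimension and at optimal depth.

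\textbf{Organization.} Section~\ref{sec:collapse} gives the lower bounds. Section~\ref{sec:recover} states the main theorem and describes the construction. Section~\ref{sec:groups} treats general permutation symmetries, and Section~\ref{sec:discussion} discusses limitations. The longer proofs are in the appendices.

\subsection{Notations}
We identify absolutely continuous measures with their densities and write $f_\#\mu$ for a pushforward. The standard Gaussian on $\R^k$ is $\gamma_k$, and $\lambda_k$ is the law of $k$ independent exponential variables with mean one. The norm $\|\cdot\|$ is Euclidean. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants unless stated otherwise. A permutation $g\in S_d$ acts on $\R^d$ by $(gx)_{g(i)}=x_i$. As in \cite{SWG}, a rotation is any orthogonal matrix.

\section{Mode Collapse under Label Switching}\label{sec:collapse}

Let $G$ be a subgroup of $S_d$. For $1\le b\le d$, let $G_b$ consist of the elements of $G$ that fix $1,\dots,b-1$, and put $\Omega_b=\{g(b):g\in G_b\}$. Define the open cone
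\[
W_G=\{x\in\R^d:\ x_b<x_j\text{ for all }b\text{ and all }j\in\Omega_b\setminus\{b\}\}.
\]
This is a standard fundamental domain; see \cite{APS} for its use in machine learning. The cones $gW_G$, $g\in G$, are disjoint and cover $\R^d$ up to a null set (Lemma~\ref{lem:domain}).

Our main example is \emph{label switching}. Here $d=pK$, a point consists of blocks $x^{(1)},\dots,x^{(K)}\in\R^p$, and $G\cong S_K$ permutes the blocks. We call the first entry of a block its \emph{key}, and we number the coordinates so that the keys are $x_1,\dots,x_K$. Then $W_G=\{x_1<\dots<x_K\}$.

The following assumption is in force throughout. The index $n$ is the sample size.

\begin{assumption}\label{ass}
The targets $\pi_n$ are positive, continuous, $G$-invariant probability densities. There are $\theta\in W_G$ and affine bijections $B_n(z)=\theta_n+\Gamma_nz$, with $\theta_n\to\theta$ and $\Gamma_n\to0$, such that
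\[
|G|\,|\det\Gamma_n|\,\pi_n(B_n(z))\longrightarrow\gamma_d(z)\quad\text{uniformly on compact sets.}
\]
\end{assumption}

This is the local form of the Bernstein--von Mises property \cite[Chapter 10]{vdV} for the relabeled posterior. A simple example is the average of $g_\#\cN(\theta,\Sigma/n)$ over $g\in G$, for any $\Sigma\succ0$. Unknown mixture weights fit the block format: use $K$ logits, and let their average, which the likelihood ignores, be an independent $\cN(0,1/n)$ variable.

The assumption gives each neighborhood of $\theta$ asymptotic mass at least $1/|G|$. By invariance, $\pi_n$ converges weakly to the uniform law $\pi_\infty$ on the orbit $G\theta$, whose $|G|$ points we call the modes.

\begin{definition}
For a family $\cQ$ of probability measures, put $\cE_n(\cQ)=\inf_{q\in\cQ}\kl{q}{\pi_n}$. The family \emph{retains $N$ modes} if, along some subsequence, there are $q_n\in\cQ$ with $\sup_n\kl{q_n}{\pi_n}<\infty$ that converge weakly to a measure with $N$ atoms.
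\end{definition}

\begin{lemma}\label{lem:limit}
If $\kl{q_n}{\pi_n}$ is bounded, then $(q_n)$ is tight and its limit points are supported on $G\theta$. If $\cQ$ retains at most $N$ modes, then $\liminf_n\cE_n(\cQ)\ge\log(|G|/N)$.
\end{lemma}
\begin{proof}
For every Borel set $A$, data processing gives
\[
\kl{q_n}{\pi_n}\ge q_n(A)\log\frac1{\pi_n(A)}-\log2.
\]
Taking $A$ to be the complement of a neighborhood of $G\theta$ proves the first claim. The second follows because KL is jointly weakly lower semicontinuous, and $\kl{q}{\pi_\infty}\ge\log(|G|/N)$ when $q$ is supported on $N$ points.
\end{proof}

Let $\cR$ be the family of invertible linear images of product measures. It contains the RoVI family, with no restriction on the marginals. Call $\theta$ \emph{generic} if $\theta^{(a)}+\theta^{(b)}=\theta^{(c)}+\theta^{(e)}$ implies $\{a,b\}=\{c,e\}$. This excludes finitely many proper subspaces.

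\begin{theorem}\label{thm:rovi}
Under label switching, $\cR$ retains at most $2^{K-1}$ modes. If $\theta$ is generic, it retains at most $2^{\lfloor K/2\rfloor}$ modes, and
\[
\liminf_n\cE_n(\cR)\ge\log K!-\lfloor K/2\rfloor\log2.
\]
If moreover $\pi_n$ is the average of $\cN(g\theta,I_d/n)$ over $g\in G$, then the optimal RoVI value converges to the right-hand side.
\end{theorem}

\begin{remark}
The case $K=2$ is the only nontrivial one in which a single rotation can keep every mode. For generic $\theta$, RoVI keeps at most $2$ of $6$ modes when $K=3$, and at most $32$ of $3{,}628{,}800$ when $K=10$.
\end{remark}

We now allow several layers.

\begin{definition}
A \emph{coordinatewise map with $m$ pieces} acts on each coordinate by its own continuous, strictly increasing, piecewise affine function with at most $m$ pieces. An \emph{$(L,m)$-flow} is a map
\[
F=A_L\circ T_L\circ A_{L-1}\circ\dots\circ T_1\circ A_0,
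\]
where the $T_\ell$ are such maps and the $A_\ell$ are affine bijections. The family $\cQ(L,m)$ consists of the measures $F_\#\mu$, where $F$ is an $(L,m)$-flow and $\mu$ is a product of log-concave densities.
\end{definition}

By the singular value decomposition, an $(L,m)$-flow is a composition of $2L+2$ RoVI layers $O\circ T$, with $O$ orthogonal and $T$ coordinatewise with $m$ pieces. For $L\ge1$ it has $O(Ld(d+m))$ real parameters. Each member of $\cQ(L,m)$ can be sampled, and its density evaluated, in one pass through the layers.

\begin{proposition}\label{prop:lower}
For every $G$, the family $\cQ(L,m)$ retains at most $m^{dL}$ modes. Hence
\[
\liminf_n\cE_n(\cQ(L,m))\ge\log|G|-dL\log m.
\]
\end{proposition}
\begin{proof}
Each $T_\ell$ is affine on each of at most $m^d$ boxes. By induction, $\R^d$ splits into at most $m^{dL}$ convex sets on which the flow is affine. Conditioning on a convex set and taking an affine image both preserve log-concavity. Thus every $q_n\in\cQ(L,m)$ is a mixture of at most $m^{dL}$ log-concave measures.

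Suppose that $q_n$ converges to a measure supported on $G\theta$. Pass to a subsequence along which the mixture weights converge. The components with positive limiting weight are tight, so we may assume that they converge too. A weak limit of log-concave measures is log-concave \cite{Borell}, and therefore has convex support. A convex subset of $G\theta$ has at most one point. So the limit has at most $m^{dL}$ atoms, and Lemma~\ref{lem:limit} applies.
\end{proof}

\section{Recovering All Modes}\label{sec:recover}

Proposition~\ref{prop:lower} only counts affine pieces. The main theorem shows that this count gives the right order of depth.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider label switching with $K\ge3$, and let $\eps\in(0,1]$ and $L\ge C\eps^{-2}\log d$. Then there are $q_n\in\cQ(L,3)$ that converge weakly to the uniform law on all $K!$ modes and satisfy
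\[
\limsup_n\kl{q_n}{\pi_n}\le\eps.
\]
\end{theorem}

The depth does not depend on $n$, on the positions of the modes, or on the covariance within a mode. Since $\log K!\ge K\log K-K+1$, Proposition~\ref{prop:lower} supplies a matching lower bound.

\begin{corollary}\label{cor:depth}
In the setting of Theorem~\ref{thm:main}, fix $m\ge3$, and let $L^*$ be the least $L$ with $\limsup_n\cE_n(\cQ(L,m))\le\eps$. Then
\[
\frac{\log K-1}{p\log m}\le L^*\le\frac{C\log(pK)}{\eps^2}.
\]
In particular, $L^*=\Theta(\log K)$ for fixed $p$, $m$ and $\eps$.
\end{corollary}

The count also has the right exponent at smaller depths.

\begin{proposition}\label{prop:tradeoff}
Consider label switching, and let $3\le k\le K$ and $L\ge C\log k$. Then $\cQ(L,3)$ retains $(k!)^{\lfloor K/k\rfloor}$ modes, and
\[
\limsup_n\cE_n(\cQ(L,3))\le\log K!-\lfloor K/k\rfloor\log k!+d/2.
\]
\end{proposition}

Thus, for fixed $p$ and $m\ge3$, and for $L$ above an absolute constant, the largest number of modes retained at depth $L$ is $\exp(\Theta(K\min\{L,\log K\}))$.

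\subsection{The Construction}

We outline the three steps here and give the proofs in Appendix~\ref{app:recover}.

\textbf{Step 1: Find a uniform labeling inside a product measure.} Let $X_1,\dots,X_K$ be independent standard exponential variables. Their ranking is uniform on $S_K$ and independent of their order statistics. The order statistics are a linear image of independent exponential variables \cite{Renyi}. So a product measure splits into $K!$ congruent parts, each of which is a product measure in suitable linear coordinates. It suffices to carry one part to one mode and to treat the other parts symmetrically.

\textbf{Step 2: Treat all parts at once.} If $D\subset W_G$ and $f:D\to W_G$, define the \emph{equivariant extension} of $f$ on $\bigcup_g gD$ by
\[
f^G(gx)=gf(x),\qquad x\in D,\ g\in G.
\]

\begin{proposition}\label{prop:equivariant}
Consider label switching with $K\ge3$. Let $F$ be an $(L,3)$-flow, $L\ge1$, that maps a bounded Borel set $D\subset W_G$ into $W_G$. For every $\delta>0$, some $(O(L\log K),3)$-flow agrees with $F^G$ on $\bigcup_g gD$ outside a set of volume at most $\delta$.
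\end{proposition}

One would like to sort the blocks, apply $F$, and undo the sorting. However, sorting is $K!$-to-one, while every layer is a homeomorphism. We therefore record each swap by moving an idle coordinate to a distant interval. If the swap reverses orientation, we reflect that coordinate as well. No coordinate is idle throughout, so we work on two thirds of the coordinates at a time and keep the records on the remaining third. The records can be moved from one third to another in $O(\log K)$ layers.

\textbf{Step 3: Make each mode Gaussian.} Turning $d$ exponential variables into Gaussian ones with total error $\eps$ calls for a scalar map with many pieces. Once the variables are sorted, each lies with high probability in a short, known interval, and only $O(\eps^{-2}\log d)$ pieces meet that interval. A second use of Step 2 therefore performs the conversion at logarithmic depth.

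\section{Extension to Arbitrary Permutation Symmetries}\label{sec:groups}

Many models have symmetries that do not simply permute blocks. Relabeling the states of a hidden Markov model, or the classes of a stochastic block model, permutes the rows and columns of a matrix together. Models with several layers of labels have one permutation for each layer. Polynomial size is enough for all of these symmetries.

\begin{theorem}\label{thm:groups}
Let $d\ge3$ and let $G$ be any subgroup of $S_d$. Let $\eps\in(0,1]$ and $L\ge C(d^2+\eps^{-2}\log d)$. Then there are $q_n\in\cQ(L,3)$ that converge weakly to the uniform law on $G\theta$ and satisfy $\limsup_n\kl{q_n}{\pi_n}\le\eps$.
\end{theorem}

The proof, in Appendix~\ref{app:groups}, replaces the sorting network by the chain of subgroups $G_1\supset G_2\supset\dots\supset G_d$.

\section{Discussion}\label{sec:discussion}

We have shown that one rotation does not resolve label switching beyond two components, and that logarithmically many do. Three questions remain.

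\textbf{Training:} The results concern the best approximation in a family. The flows are explicit once the Gaussian approximation of one mode is known, but we do not show that gradient descent finds them. They have steep pieces, and the constant inherited from \cite{AKS} is very large. Batcher's network \cite{Batcher} avoids that constant at the price of depth $O(\log^2d+\eps^{-2}\log d)$.

\textbf{More pieces:} Corollary~\ref{cor:depth} is sharp for bounded $m$. We do not know whether constant depth suffices when $m$ is polynomial in $K$.

\textbf{Approximate symmetry:} A non-exchangeable prior gives the modes unequal weights. It would be useful to know which weight patterns still admit flows of polynomial size.

\appendix

\section{Proof of Results in Section~\ref{sec:collapse}}

We first collect the properties of $W_G$. For $G=S_d$, part (ii) is R\'enyi's representation.

\begin{lemma}\label{lem:domain}
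Let $G$ be a subgroup of $S_d$.
\begin{enumerate}[label=(\roman*)]
\item The cones $gW_G$, $g\in G$, are disjoint, and their union contains every point with distinct coordinates. If $H$ is a subgroup of $G$, then $W_G\subset W_H$.
\item There is a linear bijection $U$ that maps $W_G\cap(0,\infty)^d$ onto $(0,\infty)^d$ and satisfies $\sum_j(Ux)_j=\sum_jx_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x$ have distinct coordinates. For $b=1,\dots,d$ in turn, apply an element of $G_b$ that moves the smallest entry indexed by $\Omega_b$ to position $b$. For each $a<b$, this element fixes $a$ and preserves $\Omega_a$. The earlier inequalities therefore survive, and we end in $W_G$.

Suppose that $x$ and $gx$ both lie in $W_G$, with $g\ne\id$. Let $b$ be the first index moved by $g$. Then $g\in G_b$ permutes $\Omega_b$, so $(gx)_b=\min_{j\in\Omega_b}x_j=x_b$. But $(gx)_b=x_{g^{-1}(b)}>x_b$, a contradiction. The last claim holds because the sets $\Omega_b$ for $H$ are contained in those for $G$.

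(ii) If $a<b$ and $\Omega_a$ meets $\Omega_b$, then $\Omega_b\subset\Omega_a$, since $G_b\subset G_a$. Write the set $\{b:j\in\Omega_b\}$ as $b_1<\dots<b_r=j$. By this nesting, the corresponding set for $b_s$ is $\{b_1,\dots,b_s\}$. Put $v_j=x_j-x_{b_{r-1}}$ if $r>1$, and $v_j=x_j$ otherwise. Then
\[
x_j=\sum_{b:\,j\in\Omega_b}v_b.
\]
It follows that $x\in W_G\cap(0,\infty)^d$ exactly when every $v_b$ is positive, and that $\sum_jx_j=\sum_b|\Omega_b|v_b$. Take $(Ux)_b=|\Omega_b|v_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rovi}]
Let $q_n\in\cR$ have bounded divergence from $\pi_n$ and converge to $q$. By Lemma~\ref{lem:limit}, $q$ is supported on $G\theta$. Each $q_n$ is a convolution of $d$ measures supported on lines. The factors of a tight sequence of convolutions are tight after suitable translations \cite[Chapter III, Theorem 2.2]{Parthasarathy}. Passing to a subsequence, we find that $q$ is a convolution of $d$ measures supported on affine lines.

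The support of $q$ is the sum of the supports of these factors. The orbit lies on a sphere, which meets a line at most twice, so each factor has at most two atoms. Hence
\[
\operatorname{supp}q=\Big\{x+\sum_{j\in J}v_j:\ J\subset\{1,\dots,r\}\Big\}
\]
for some $x\in G\theta$ and nonzero vectors $v_1,\dots,v_r$. It remains to bound $r$.

Let a bar denote projection onto the $K$ keys. This projection is injective on the orbit, so $\bar v_j\ne0$. All projected modes have the same coordinate sum, so $\bar v_j\perp(1,\dots,1)$. They also have the same norm, so for $i\ne j$,
\[
2\langle\bar v_i,\bar v_j\rangle=\|\bar x+\bar v_i+\bar v_j\|^2+\|\bar x\|^2-\|\bar x+\bar v_i\|^2-\|\bar x+\bar v_j\|^2=0.
\]
Thus $r\le K-1$.

Now let $\theta$ be generic and $i\neq j$. Read the identity $x+(x+v_i+v_j)=(x+v_i)+(x+v_j)$ in block $a$. All four terms are blocks of $\theta$, so $v_i^{(a)}=0$ or $v_j^{(a)}=0$. The vectors $v_j$ therefore occupy disjoint sets of blocks. Each occupies at least two, because distinct permutations differ in at least two places. Thus $r\le\lfloor K/2\rfloor$, and Lemma~\ref{lem:limit} gives the lower bound.

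For the last claim, form $\lfloor K/2\rfloor$ disjoint pairs of blocks, and let $H$ be generated by the swaps within pairs. Let $q_n$ be the average of $\cN(g\theta,I_d/n)$ over $g\in H$. It factors over the pairs and the unpaired block, if there is one. On each pair it is a mixture of two translates of an isotropic Gaussian. As observed in \cite{SWG}, this is a product measure in any orthonormal basis whose first vector is parallel to the difference of the means. So $q_n$ belongs to the RoVI family. Since $q_n\le(K!/|H|)\pi_n$, we get $\kl{q_n}{\pi_n}\le\log K!-\lfloor K/2\rfloor\log2$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:recover}}\label{app:recover}

\subsection{Discontinuous maps and their cost}

It is convenient to work with discontinuous maps and to replace them by flows at the end. A \emph{piecewise affine injection} is a Borel map $f$ from a bounded Borel set $D\subset\R^k$ to $\R^k$ that is injective and agrees at each point with one of finitely many affine bijections. We discard null sets from domains without comment.

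\begin{definition}
Such a map has \emph{cost at most $L$} if there are $(L,3)$-flows $F_\eta$, $0<\eta<1$, and a constant $N$ such that:
\begin{enumerate}[label=(C\arabic*)]
\item $F_\eta=f$ on $D$ outside a set of volume at most $N\eta$.
\item The affine layers do not depend on $\eta$. Each scalar map either does not depend on $\eta$, or moves no point by more than $N$ and has all slopes in $[\eta/N,N/\eta]$.
\end{enumerate}
\end{definition}

Affine bijections have cost zero. A piecewise affine injection and its inverse change volumes by bounded factors. Hence cost is subadditive under composition, and it does not increase under inversion or restriction. Maps acting on disjoint sets of coordinates can be run in parallel, at the largest of their costs.

\begin{lemma}\label{lem:transfer}
Let $f$ and $F_\eta$ be as in the definition. Let $\mu$ be a bounded probability density on $D$, and let $\pi$ be a positive continuous density. As $\eta\to0$, the measures $(F_\eta)_\#\mu$ converge to $f_\#\mu$ in total variation, and
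\[
\limsup_{\eta\to0}\kl{(F_\eta)_\#\mu}{\pi}\le\kl{f_\#\mu}{\pi}.
\]
\end{lemma}
\begin{proof}
In this proof, $c$ denotes constants that do not depend on $\eta$. The density $q=f_\#\mu$ is bounded and has bounded support. By (C1),
\[
(F_\eta)_\#\mu=q\mathbf 1_{E_\eta}+b_\eta,
\]
where $E_\eta$ is the image of the set on which $F_\eta=f$, and $b_\eta\ge0$ has mass $\beta\le c\eta$. This proves the first claim.

By (C2), $b_\eta$ is supported in a fixed compact set and $b_\eta\le c\eta^{-kL}$. On that set $\pi$ is bounded below. Convexity of KL gives
\[
\kl{(F_\eta)_\#\mu}{\pi}\le\int_{E_\eta}q\log\frac{q}{(1-\beta)\pi}+\beta\log\frac{c\,\eta^{-kL}}{\beta}.
\]
The first term tends to $\kl{q}{\pi}$ and the second tends to zero.
\end{proof}

The next lemma moves one set rigidly while another stays fixed.

\begin{lemma}[Switch]\label{lem:switch}
Let $D_0,D_1\subset\R^k$ be nonempty and compact, and let $P$ be an affine isometry of determinant $1$. Suppose that there are linearly independent linear forms $\ell,\ell'$ with
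\[
\max_{D_0}\ell\le\min_{D_1}\ell,\qquad \max_{D_0}\ell'<\min_{P(D_1)}\ell'.
\]
Then the map equal to $\id$ on $D_0$ and to $P$ on $D_1$ has cost at most $8$.
\end{lemma}
\begin{proof}
We first factor $P$. Its linear part is an orthogonal direct sum of planar rotations and possibly a $1\times1$ identity. It therefore equals $Q^3$, where $Q$ rotates each of these planes by an angle of absolute value at most $60^\circ$. Let $\Delta$ act as $\operatorname{diag}(4,1/4)$ on each plane and as the identity on the remaining line, if any. On each plane, $Q\Delta$ has determinant $1$ and trace at least $17/8$, so its eigenvalues are distinct and positive. Since $Q^3=((Q\Delta)\Delta^{-1})^3$, we can write $P=P_6\circ\dots\circ P_1$, where each $P_i$ is affine and has a diagonalizable linear part with positive eigenvalues. Fix an eigenbasis for each.

Choose $v$ with $\ell(v)>0$ and $\ell'(v)>0$ that has no zero coordinate in any of the six bases. Put $w=\Lambda v$, with $\Lambda$ large, and $\chi(t)=\min\{1,\max\{0,t\}\}$. With $c=\max_{D_0}\ell$, the first layer is
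\begin{equation}\label{eq:ramp}
x\longmapsto x+\chi\Big(\frac{\ell(x)-c}{\eta}\Big)w.
\end{equation}
In a basis consisting of $w$ and a basis of $\ker\ell$, this map changes one coordinate, by a three-piece function with slopes $1$ and $1+\ell(w)/\eta$. It fixes $D_0$ and translates $D_1\cap\{\ell\ge c+\eta\}$ by $w$.

Put $E_0=D_1$ and $E_i=P_i(E_{i-1})$. In the $i$th eigenbasis, the map $x+w\mapsto P_i(x)+w$ is coordinatewise, increasing and affine. For large $\Lambda$, the ranges of any one coordinate over $E_{i-1}+w$ and over $E_i+w$ lie strictly on the same side of its range over $D_0$. Interpolating linearly across the gap gives a three-piece layer that fixes $D_0$ and agrees with this map on $E_{i-1}+w$.

After these six layers, a point $x\in D_1$ with $\ell(x)\ge c+\eta$ has reached $P(x)+w$. A map of the form \eqref{eq:ramp}, with $\ell'$ in place of $\ell$ and a fixed width in place of $\eta$, fixes $D_0$ and translates $P(D_1)$ by $w$. Its inverse is the last layer. Only the first layer depends on $\eta$, and (C1) and (C2) hold.
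\end{proof}

\subsection{Stacks and equivariant extensions}

Fix $R>0$ and put $R_t=4^{t-1}R$. A \emph{stack of height $T$} is a sequence of maps
\[
r_t(y)=3R_t+\sigma_ty,\qquad \sigma_t\in\{-1,1\},\quad 1\le t\le T.
\]
Note that $r_t$ maps $[-R_t,R_t]$ onto $[2R_t,4R_t]$, and that both intervals lie in $[-R_{t+1},R_{t+1}]$. For a word $s\in\{0,1\}^T$, put
\[
\iota_s=r_T^{s_T}\circ\dots\circ r_1^{s_1},
\]
where $r^0=\id$ and $r^1=r$. If $|y|\le R$, the single number $\iota_s(y)$ stores both $y$ and $s$.

\begin{lemma}[Moving a stack]\label{lem:move}
Let $\iota'$ refer to the stack whose signs are in the reverse order, and let $s'$ be the reverse of $s$. The map
\[
(\iota_s(u),v)\longmapsto(u,\iota'_{s'}(v)),\qquad |u|,|v|\le R,\quad s\in\{0,1\}^T,
\]
has cost at most $8T$.
\end{lemma}
\begin{proof}
For $j=1,\dots,T$, put $t=T+1-j$ and apply Lemma~\ref{lem:switch} with
\begin{gather*}
D_0=[-R_t,R_t]\times[-R_j,R_j],\qquad D_1=[2R_t,4R_t]\times[-R_j,R_j],\\
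P(u,v)=(r_t^{-1}(u),r'_j(v)).
\end{gather*}
The determinant of $P$ is $\sigma_t^2=1$, and the two coordinates serve as $\ell$ and $\ell'$. This step removes the top bit from the first coordinate and puts it on top of the second.
\end{proof}

\begin{definition}
A subgroup $H$ of $S_d$ has an \emph{encoder of size $S$} if there are orthonormal coordinates $y_1,\dots,y_d$ and an integer $1\le h\le d/3$ with the following property. For every $R>0$ there are $h$ stacks of height at most $S$, and words $s_1(g),\dots,s_h(g)$ for each $g\in H$, such that the map
\[
\mathrm{Enc}(gx)=J_g(x),\qquad x\in W_H,\quad\|x\|\le R,\quad g\in H,
\]
has cost at most $S$. Here $J_g$ applies $\iota_{s_i(g)}$ to $y_i$ for $i\le h$ and leaves the other coordinates unchanged.
\end{definition}

Given an encoder, split the indices into consecutive intervals $I_1,I_2,I_3$, each of size at least $h$. Call a map \emph{local} if, in the coordinates $y$, it has the form $f'\times\id$, with the identity acting on one of the three intervals. By its cost we mean the cost of $f'$.

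\begin{lemma}\label{lem:extend}
Suppose that $H$ has an encoder of size $S$.
\begin{enumerate}[label=(\roman*)]
\item Every affine bijection is a composition of $O(1)$ local affine bijections.
\item Let $D\subset W_H$ be a bounded Borel set, and let $f:D\to W_H$ be a composition of $r\ge1$ local maps of total cost $L$. Then $f^H$ has cost at most $L+O(rS)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A translation is a composition of two local translations. The matrices whose leading principal minors are all nonzero form an open dense set. Hence every invertible matrix is a product of two of them, and so of four triangular matrices. With respect to $I_1,I_2,I_3$, an invertible triangular matrix is a product of six matrices that each differ from the identity in at most one block. Such a matrix involves at most two intervals, so it is local.

(ii) Write $f=f_r\circ\dots\circ f_1$. Choose $R$ larger than the norms of all points of $D$ and of their images under the partial compositions. For each $j$ we construct a map sending $J_g(x)$ to $J_g(f_j(x))$, simultaneously for all $g\in H$ and all $x\in f_{j-1}\circ\dots\circ f_1(D)$.

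If $f_j=f'\times\id$ with the identity on $I_1$, then $f'\times\id$ itself does this. Otherwise, use Lemma~\ref{lem:move} to move the $h$ stacks in parallel to the interval on which the identity acts. Apply $f'\times\id$, and move the stacks back by the inverse map. The additional cost is at most $16S$.

Composing these maps gives $\tilde f$ with $\tilde f(J_g(x))=J_g(f(x))$ for $x\in D$. Since $f(x)\in W_H$ and the words depend only on $g$, we have $J_g(f(x))=\mathrm{Enc}(gf(x))$. Therefore $f^H=\mathrm{Enc}^{-1}\circ\tilde f\circ\mathrm{Enc}$.
\end{proof}

We use the following theorem of \cite{AKS}. For each $k\ge2$ there is a fixed sequence of $O(\log k)$ rounds that sorts every list of $k$ numbers. A round consists of comparisons on disjoint pairs of positions, and a comparison swaps its two entries if they are out of order.

\begin{lemma}\label{lem:sort}
For $K\ge3$ and $p\geq1$, the label-switching group has an encoder of size $O(\log K)$, with $h=\lfloor K/3\rfloor$. Its coordinates $y$ are a reordering of the standard ones.
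\end{lemma}
\begin{proof}
Sort the blocks by their keys in three passes: the first $K-h$ blocks, then the last $K-h$, and then the first $K-h$ again. This is the familiar ``stooge sort'' step, and it sorts the whole list. Indeed, since $K-2h\ge h$, the $h$ largest keys lie in the last $K-h$ positions after the first pass. The second pass puts them in place, and the third sorts the rest.

Use the network of \cite{AKS} in each pass. A round has at most $(K-h)/2\le2h$ comparisons. After splitting each round in two, we may assume that it has at most $h$. During a pass, keep one stack on the key of each of the $h$ idle blocks, and assign different stacks to the comparisons of a round.

Consider a comparison of blocks $a<b$ in round $t$, with rounds counted from the start of the first pass. Let $y$ be its stack coordinate. In the variables $(x^{(a)},x^{(b)},y)$, let $D_0$ and $D_1$ be the parts of
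\[
\{\|(x^{(a)},x^{(b)})\|\le R,\ |y|\le R_t\}
\]
on which $x_a\le x_b$ and $x_a\ge x_b$, respectively. Put
\[
P(x^{(a)},x^{(b)},y)=\big(x^{(b)},x^{(a)},3R_t+(-1)^py\big).
\]
Swapping the blocks has determinant $(-1)^p$, so $P$ has determinant $1$. Lemma~\ref{lem:switch}, with $\ell=x_a-x_b$ and $\ell'=y$, performs the comparison and records its outcome on the stack. A stack not used in the round receives the bit $0$, which requires no action. The comparisons of a round use disjoint coordinates, so the round costs at most $8$.

Between passes, Lemma~\ref{lem:move} moves the stacks to the new idle blocks and restores the keys that held them. The total cost and the final height are $O(\log K)$. For an input $gx$ with $x\in W_G$, every recorded bit depends only on the ranking of the keys, and hence only on $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equivariant}]
A coordinatewise layer is a composition of two local maps of cost at most one. By Lemma~\ref{lem:extend}(i), $F$ is therefore a composition of $O(L)$ local maps of total cost $O(L)$. Apply Lemmas~\ref{lem:extend}(ii) and~\ref{lem:sort}, and take $\eta$ small in (C1).
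\end{proof}

\subsection{From exponential to Gaussian variables}

\begin{lemma}\label{lem:gauss}
Let $k\ge1$ and $\eps\in(0,1]$. There is an injection $\Psi$, defined almost everywhere on $(0,\infty)^k$, that has cost $O(\eps^{-2}\log(2k))$ on every bounded set and satisfies $\kl{\Psi_\#\lambda_k}{\gamma_k}\le\eps$.
\end{lemma}
\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $I=\varphi\circ\Phi^{-1}$ is nonnegative and concave on $[0,1]$. Hence $I(u)/u$ is nonincreasing, $I(u)/(1-u)$ is nondecreasing, and $I(u)\ge2\varphi(0)\min\{u,1-u\}$. For an increasing function $\psi$, write
\[
e_\psi(x)=-x-\log\psi'(x)-\log\varphi(\psi(x)).
\]
If $X\sim\lambda_1$, then $\kl{\psi_\#\lambda_1}{\gamma_1}=\mathbb E\,e_\psi(X)$.

\emph{A scalar map with $N$ pieces.} Let $N\ge3$, and put $\alpha(u)=\arcsin\sqrt u$. Choose levels $0=u_0<\dots<u_N=1$ such that the $\alpha(u_j)$ are equally spaced. Then
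\[
N^{-2}\le u_1=1-u_{N-1}\le CN^{-2}.
\]
Put $t_j=-\log(1-u_j)$, and call the intervals $[t_j,t_{j+1}]$ bins. Let $\psi$ be continuous and affine on each bin, with $\psi(t_j)=\Phi^{-1}(u_j)$ for $0<j<N$, with $\psi(0)=\psi(t_1)-1$, and with slope $1$ on the last bin. On an inner bin, the slope is an average of values of $(1-u)/I(u)$. So all slopes lie in $[\tau,CN^2]$, where $\tau=N^{-2}$. Also $|\psi(t_j)|\le C\sqrt{\log N}$ for $j<N$.

Let $\rho=\psi_\#\lambda_1$. Fix $1\le j\le N-2$ and put $j_*=\min\{j,N-1-j\}$. Both $u_{j+1}/u_j$ and $(1-u_j)/(1-u_{j+1})$ are at most $(1+1/j_*)^2$. On the image of the $j$th bin, each of $\rho$ and $\varphi$ therefore varies by at most this factor. They have the same mass there, namely $u_{j+1}-u_j=O(j_*/N^2)$. Thus $|\rho/\varphi-1|=O(1/j_*)$ on this image, and its contribution to the divergence is
\[
\int\rho\log\frac\rho\varphi\le\int\frac{(\rho-\varphi)^2}{\varphi}=O\Big(\frac1{j_*N^2}\Big).
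\]
The two outer bins have mass $O(N^{-2})$. On them $e_\psi\le\psi^2/2+1$, and the conditional mean of $\psi(X)^2$ is $O(\log N)$. Summing over the bins gives
\begin{equation}\label{eq:scalar}
\mathbb E\,e_\psi(X)=O(N^{-2}\log N).
\end{equation}

\emph{Each order statistic meets few pieces.} Let $X_{(1)}<\dots<X_{(k)}$ be the order statistics of a sample from $\lambda_k$, and put $V_i=1-e^{-X_{(i)}}$. By Jensen's inequality, the KL divergence between Bernoulli laws with means $a$ and $u$ is at least
\[
-2\log\big(\sqrt{au}+\sqrt{(1-a)(1-u)}\big)=-2\log\cos(\alpha(a)-\alpha(u))\ge(\alpha(a)-\alpha(u))^2.
\]
Since $\mathbb P(V_i\le u)=\mathbb P(\mathrm{Bin}(k,u)\ge i)$, Chernoff's bound with $w=\sqrt{8\log N/k}$ gives
\begin{equation}\label{eq:window}
\mathbb P\big(|\alpha(V_i)-\alpha(i/k)|>w\big)\le2e^{-kw^2}=2N^{-8}.
\end{equation}
Let $Z_i$ be the smallest interval made of bins that contains
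\[
\{x\ge0:\ |\alpha(1-e^{-x})-\alpha(i/k)|\le w\}.
\]
It consists of $O(1+Nw)$ bins, and its endpoints are nondecreasing in $i$. Let $c_i(x)$ be the point of $Z_i$ nearest to $x$, and define
\[
\psi_i(x)=\tau x+(\psi-\tau\,\id)(c_i(x)).
\]
The function $\psi-\tau\,\id$ is nondecreasing. So each $\psi_i$ is strictly increasing, and $\psi_i\le\psi_{i+1}$. Consequently $f(x)=(\psi_1(x_1),\dots,\psi_k(x_k))$ maps the cone $\{x_1<\dots<x_k\}$ into itself. Let $\Psi=f^{S_k}$.

\emph{The error.} The change of variables formula gives
\[
\kl{\Psi_\#\lambda_k}{\gamma_k}=\sum_{i=1}^k\mathbb E\,e_{\psi_i}(X_{(i)}).
\]
We have $\psi_i=\psi$ on $Z_i$. For $x\ge0$, both $|e_\psi(x)|$ and $|e_{\psi_i}(x)|$ are at most $C(\log N+x^2)$. By \eqref{eq:window} and the Cauchy--Schwarz inequality, replacing every $\psi_i$ by $\psi$ changes the sum by at most
\[
C\big(k\,\mathbb E(\log N+X^2)^2\big)^{1/2}(kN^{-8})^{1/2}=O(kN^{-4}\log N).
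\]
Together with \eqref{eq:scalar}, this gives $\kl{\Psi_\#\lambda_k}{\gamma_k}=O(kN^{-2}\log N)$. Take
\[
N=2+\big\lceil\eps^{-1}\sqrt{k\log(2k)}\,\big\rceil.
\]
Then $\log N=O(\eps^{-1}\log(2k))$. So the divergence is $O(\eps)$, and $1+Nw=O(\eps^{-2}\log(2k))$.

\emph{The cost.} A continuous, strictly increasing, piecewise affine function with $r\ge1$ breakpoints is a composition of $r$ such functions with one breakpoint each. If $k\ge3$, then $f$ is therefore a composition of two local maps of cost $O(1+Nw)$. By Lemmas~\ref{lem:extend} and~\ref{lem:sort}, with $p=1$, the map $\Psi$ has cost $O(1+Nw+\log k)$ on bounded sets. If $k<3$, apply $\psi$ to each coordinate instead, at cost $N=O(1/\eps)$, and use \eqref{eq:scalar}. Finally, divide $\eps$ by a suitable absolute constant.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proposition}\label{prop:assemble}
Let $H$ be a subgroup of $G$ with an encoder of size $S$, and let $\eps\in(0,1]$. For some $L=O(S+\eps^{-2}\log d)$, there are $q_n\in\cQ(L,3)$ that converge weakly to the uniform law on $H\theta$ and satisfy
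\[
\limsup_n\kl{q_n}{\pi_n}\le\log\frac{|G|}{|H|}+\eps.
\]
For some $L=O(S)$, the same holds with $d/2$ in place of $\eps$.
\end{proposition}
\begin{proof}
Let $U$ be the map of Lemma~\ref{lem:domain}(ii) for the group $H$. Let $\Psi$ be the product of the three maps given by Lemma~\ref{lem:gauss} on $I_1,I_2,I_3$, each with accuracy $\eps/4$. Then $\rho=\Psi_\#\lambda_d$ satisfies $\kl{\rho}{\gamma_d}\le3\eps/4$.

Let $\mu$ be $\lambda_d$ conditioned on $(0,M)^d$. It is $H$-invariant and is a product of bounded log-concave densities. Put $D=W_H\cap(0,M)^d$. By Lemma~\ref{lem:domain}(ii), $U$ carries $\mu(\cdot\mid D)$ to $\lambda_d(\cdot\mid U(D))$, and $U(D)$ increases to $(0,\infty)^d$ as $M\to\infty$. Hence
\[
\rho_M=(\Psi\circ U)_\#\mu(\cdot\mid D)
\]
is $\rho$ conditioned on a bounded set whose $\rho$-probability tends to one. Since $\log(\rho/\gamma_d)$ is $\rho$-integrable, we can fix $M$ with $\kl{\rho_M}{\gamma_d}\le\eps$.

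Define $f_n=B_n\circ\Psi\circ U$ on $D$, and put $\nu_n=(B_n)_\#\rho_M$. The sets $f_n(D)$ shrink to the point $\theta\in W_G\subset W_H$, so $f_n(D)\subset W_H$ for large $n$. Written in the coordinates of the encoder, $f_n$ is still $\Psi$ between two affine bijections. It is therefore a composition of $O(1)$ local maps of total cost $O(\eps^{-2}\log d)$. By Lemma~\ref{lem:extend}, $f_n^H$ has cost $O(S+\eps^{-2}\log d)$.

By the invariance of $\mu$,
\[
\tilde q_n:=(f_n^H)_\#\mu=\frac1{|H|}\sum_{g\in H}g_\#\nu_n.
\]
These measures converge weakly to the uniform law on $H\theta$. The summands live on disjoint cones and $\pi_n$ is invariant, so
\[
\kl{\tilde q_n}{\pi_n}=\kl{\nu_n}{\pi_n}-\log|H|
=\int\rho_M\log\frac{\rho_M}{|H|\,|\det\Gamma_n|\,\pi_n\circ B_n}.
\]
The density $\rho_M$ has bounded support. By Assumption~\ref{ass}, the last expression tends to $\kl{\rho_M}{\gamma_d}+\log(|G|/|H|)$.

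For each large $n$, Lemma~\ref{lem:transfer} now gives $q_n\in\cQ(L,3)$ that is within $1/n$ of $\tilde q_n$ in total variation and satisfies $\kl{q_n}{\pi_n}\le\kl{\tilde q_n}{\pi_n}+1/n$. This proves the first claim.

For the second, repeat the argument with $\Psi(z)=z-(1,\dots,1)$. This map has cost zero, and $\kl{\Psi_\#\lambda_d}{\gamma_d}=d(-\log\varphi(0)-1/2)<d/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:assemble} with $H=G$ and the encoder of Lemma~\ref{lem:sort}, noting that $K\le d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Form $\lfloor K/k\rfloor$ disjoint groups of $k$ consecutive blocks, and let $H$ permute the blocks within each group. Then $|H|=(k!)^{\lfloor K/k\rfloor}$, and $W_H$ is the cone on which the keys increase within each group. Running the encoders of Lemma~\ref{lem:sort} in parallel gives an encoder of size $O(\log k)$ for $H$, with at most $K/3$ stacks. Apply the second claim of Proposition~\ref{prop:assemble}.
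\end{proof}

\section{Proof of Results in Section~\ref{sec:groups}}\label{app:groups}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
By Proposition~\ref{prop:assemble}, it suffices to build an encoder of size $O(d^2)$ for $G$. We use one stack, on the coordinate
\[
y_1=d^{-1/2}(x_1+\dots+x_d).
\]
Changing $y_1$ does not affect the differences $x_i-x_j$, and the stack maps commute with all permutations.

For each $b$ and $j\in\Omega_b$, fix $g_{b,j}\in G_b$ with $g_{b,j}(j)=b$, taking $g_{b,b}=\id$. We follow the procedure in the proof of Lemma~\ref{lem:domain}(i). Stage $b$ applies $g_{b,j(x)}$, where $j(x)$ indexes the smallest entry of the current point $x$ among the indices in $\Omega_b$. It records one bit for each $j\in\Omega_b\setminus\{b\}$, equal to $1$ exactly when $j=j(x)$. The final height is at most $d^2$. Thus every point of the ball of radius $R$ has norm at most $R_*=(1+4^{d^2})R$ after any of the stack maps is applied. Put $\Lambda=3R_*$.

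A stage with $|\Omega_b|=1$ does nothing. Otherwise, first apply
\[
x\longmapsto x+\Lambda(\mathbf e_b-\mathbf e_{j(x)}),
\]
where $\mathbf e_j$ is the $j$th standard basis vector. This map preserves $y_1$. If $|\Omega_b|=2$, it has cost at most one, by \eqref{eq:ramp}. If $|\Omega_b|\ge3$, then up to a translation it subtracts $\Lambda$ from the smallest coordinate indexed by $\Omega_b$. That operation is the equivariant extension, under all permutations of $\Omega_b$, of a translation preserving the cone of increasing vectors. By Lemmas~\ref{lem:extend} and~\ref{lem:sort}, its cost is $O(\log|\Omega_b|)$.

Next treat the indices $j\in\Omega_b\setminus\{b\}$ one at a time. Let $t$ be the next level of the stack, and put
\begin{align*}
D_0&=\{\|x\|\le R_*+2\Lambda,\ x_j\ge-R_*,\ |y_1|\le R_t\},\\
D_1&=\{\|x-\Lambda(\mathbf e_b-\mathbf e_j)\|\le R_*,\ |y_1|\le R_t\}.
\end{align*}
The points that entered the stage with $j(x)=j$ now lie in $D_1$. All other points, treated or not, lie in $D_0$. Let $P$ subtract $\Lambda(\mathbf e_b-\mathbf e_j)$, then apply $g_{b,j}$, and then apply $r_t$ to $y_1$, with $\sigma_t$ equal to the sign of the permutation $g_{b,j}$. This is an isometry of determinant $1$. We have $x_j\le-2R_*$ on $D_1$, and $y_1\ge2R_t$ on $P(D_1)$. So Lemma~\ref{lem:switch} applies with $\ell=-x_j$ and $\ell'=y_1$.

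Stage $b$ therefore costs $O(|\Omega_b|)$, and the total cost is $O(d^2)$. It remains to check that the record depends only on the group element. Let the input be $gx$, where $x\in W_G$ has distinct coordinates, and let $j_b$ be the index selected at stage $b$. By Lemma~\ref{lem:domain}(i),
\[
g_{d,j_d}\cdots g_{1,j_1}\,g=\id.
\]
The factors from stages after $b$ fix $b$, so $j_b=g_{b-1,j_{b-1}}\cdots g_{1,j_1}\,g(b)$. By induction, $g$ determines every $j_b$, and hence the recorded word. The output is $J_g(x)$, as required.
\end{proof}

\end{document}
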